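Claude

*Autonomous unpublished manuscript*

*Article*

# Essentially Bounded Critical Directions Need Not Suffice in Problems of Bolza with Constant Coefficients

**Abstract:** Sánchez Licea's sufficiency theorem for essentially bounded controls requires a positive second variation on square integrable critical directions. We show that $L^2$ cannot be replaced by any class defined by a superquadratic integrability condition. This holds even at an equilibrium of an autonomous problem with linear dynamics, quadratic cost, linear mixed inequalities with positively linearly independent control gradients, and one isoperimetric inequality. The proof rests on one time-invariant linear system with integer coefficients and polyhedral state and control constraints. For a one-parameter family of initial states, a feasible control in $L^p$, $1<p<\infty$, exists exactly when a series with small divisors converges, and a bounded one never exists. This gives convex linear-quadratic problems with constant coefficients that have unbounded optimal controls and a Lavrentiev gap. In contrast, bounded directions do suffice when the active control gradients are uniformly linearly independent and the strengthened Legendre condition holds.

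**Keywords:** optimal control; sufficiency; critical directions; polyhedral constraints; chattering; small divisors; Lavrentiev phenomenon

**MSC:** 49K15; 49N10; 49N60

## 1. Introduction

In [1], Sánchez Licea gave sufficient conditions for a strong minimum in a problem of Bolza with isoperimetric and mixed constraints. His theorem, in the tradition of Hestenes [2], needs no constraint qualification. Its controls are essentially bounded, but the second variation must be positive on a cone of *square integrable* directions. The appendix of [1] deals with this discrepancy for one scalar integrand: a density argument and a regularity theorem reduce the test to smooth directions. This paper asks how far such a reduction can go.

With time-dependent coefficients, unbounded directions are easy to force. The equations $\dot y=v$, $tv=\frac23y$ leave only multiples of $y=t^{2/3}$. That example relies on a vanishing coefficient, and its direction still lies in $L^p$ for $p<3$. We consider a much more favorable setting: constant coefficients, polyhedral pointwise constraints and the Lagrangian $|u|^2$. Theorem 1 shows that even there no superquadratic integrability condition can be imposed on the test directions. Theorem 2 shows that, under the strengthened Legendre condition and uniform linear independence of the active control gradients, bounded directions are enough.

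Theorem 1 follows from a result on linear systems, Theorem 3. We exhibit one time-invariant system with polyhedral constraints whose sets of initial states admitting a feasible $L^p$ control are pairwise distinct for $1\le p\le\infty$. Its constraints force two triple integrators to chatter toward the same instant with multiplicatively independent ratios. A further state is trapped in a corridor that has a corner at each zero of the first velocity. The width of the corridor there is the absolute value of the second velocity. Near coincidences between the zeros of the two velocities therefore force large accelerations.

The closest earlier work is of four kinds. In [3–5], Lipschitz continuity of optimal controls is proved for state-constrained problems under strong convexity and independence conditions on the active constraints. Corollary 1 shows that, without qualifications, every gain over $L^2$ can be lost even with constant coefficients. In [6], unbounded optimal velocities and Lavrentiev gaps are produced by time-dependent integrands, and [7,8] give autonomous examples with second-order dynamics. These integrands are not convex quadratic, and we know of no earlier example with constant coefficients, a convex quadratic cost and polyhedral constraints. In [9], critical directions are approximated by bounded ones under independence assumptions. Such approximation transfers nonnegativity and coercivity, but does not by itself transfer the strict positivity treated in Theorem 2.

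Finally, chattering against a third-order state constraint goes back to Robbins [10] and to Milyutin (see [11]). The arc $X_2$ of Lemma 2 is the one computed by Wang et al. [12], with ratio $0.1660687\ldots$ We derive it in closed form, together with an asymmetric companion.

Section 2 recalls the theorem of [1] and states Theorems 1 and 2. Section 3 presents the linear system, Theorem 3 and its consequences. Section 4 states two auxiliary lemmas. The theorems are proved in Section 5 and the auxiliary lemmas in Section 6. Appendix A contains an arithmetic fact.

## 2. A Parametric Problem of Bolza and the Main Results

Let $T=[t_0,t_1]$. A process is a triple $z_b=(x,u,b)$ in $AC(T;\mathbf R^n)\times L^\infty(T;\mathbf R^m)\times\mathbf R^d$. Problem (P) is to minimize

$$I(z_b)=l(b)+\int_TL(t,x,u)\,dt$$

subject to

$$\begin{cases}\dot x=f(t,x,u),\quad x(t_i)=\Psi_i(b)\quad(i=0,1),\\ I_\gamma(z_b):=l_\gamma(b)+\int_TL_\gamma(t,x,u)\,dt\le0\ \text{ or }=0\quad(\gamma=1,\dots,K),\\ \varphi_\alpha(t,x(t),u(t))\le0\ \text{ or }=0\quad(\text{finitely many }\alpha).\end{cases}$$

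We keep the standing assumptions of [1]. In particular, $l,l_\gamma,\Psi_i$ are $C^2$, and the derivatives of the other data in $(x,u)$ up to order two are measurable and essentially bounded along each process.

Fix an admissible process $(x_0,u_0,b_0)$. Derivatives written without arguments are evaluated along it.

- The process is a *strong minimum* if it is a local minimum for $|b|+\|x\|_C$. It is a *weak minimum* if it is a local minimum for $|b|+\|x\|_C+\|u\|_\infty$.
- Given multipliers $\rho\in AC$, $\mu\in L^\infty$ and $\lambda\in\mathbf R^K$, put $l_0=l+\sum\lambda_\gamma l_\gamma$ and
$$F_0=L+\sum\lambda_\gamma L_\gamma+\langle\mu,\varphi\rangle-\langle\rho,f\rangle-\langle\dot\rho,x\rangle .$$
- The *critical cone* $\mathcal Y$ consists of the $w=(y,v,\beta)\in AC\times L^2\times\mathbf R^d$ with $\dot y=f_xy+f_uv$ and $y(t_i)=\Psi_i'\beta$, such that
$$I_\gamma'(w):=l_\gamma'\beta+\int_T(L_{\gamma x}y+L_{\gamma u}v)\,dt\qquad\text{and}\qquad\varphi_{\alpha x}y+\varphi_{\alpha u}v$$
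are nonpositive for active inequalities and zero for equalities (almost everywhere, in the second case).
- The *second variation* is
$$J_0''(w)=\langle l_0''\beta,\beta\rangle+\int_T\{\langle y,F_{0xx}y\rangle+2\langle y,F_{0xu}v\rangle+\langle v,F_{0uu}v\rangle\}\,dt .$$
- Along another process, the *excess* of $F_0$ is
$$E_0=F_0(t,x,u)-F_0(t,x,u_0)-F_{0u}(t,x,u_0)(u-u_0).$$
The excess $E_\gamma$ of $L_\gamma$ is defined in the same way. Also, $V(\pi)=(1+|\pi|^2)^{1/2}-1$.

Theorem 1 of [1] concludes that the process is a strong minimum from the following hypotheses.

**(0)** The set of active mixed inequalities is piecewise constant in $t$. The multipliers of inequalities are nonnegative and vanish where these are inactive. Moreover, $F_{0x}=0$ a.e. and $F_{0u}=0$.

**(i)** $l_0'+\rho(t_1)^*\Psi_1'-\rho(t_0)^*\Psi_0'=0$, where $*$ denotes transpose.

**(ii)** The Hessian of $\langle\rho(t_1),\Psi_1(\cdot)\rangle-\langle\rho(t_0),\Psi_0(\cdot)\rangle$ at $b_0$ is positive semidefinite.

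**(iii)** $F_{0uu}\ge0$ a.e.

**(iv)** $J_0''(w)>0$ for every nonzero $w\in\mathcal Y$.

**(v)** For some $\delta>0$, every admissible process with $\|x-x_0\|_C$ small satisfies $E_0\ge0$ a.e. and
$$\int_TE_0\ge\delta\max\Big\{\int_TV(\dot x-\dot x_0),\ \int_TV(u-u_0),\ \max_{1\le\gamma\le K}\Big|\int_TE_\gamma\Big|\Big\}.$$

The first result says that the space $L^2$ in (iv) is sharp.

**Theorem 1.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(\tau)/\tau^2\to\infty$ as $\tau\to\infty$, and let $N\ge2$ be an integer. There is a problem (P) with $n=12$, $m=5$ and $d=K=1$ for which the zero process is admissible and the following hold.*

*(a) The data do not depend on $t$. The maps $f,\varphi,\Psi_0,\Psi_1,L_1$ are linear, $l$ is quadratic, $L=|u|^2$ and $l_1(b)=-b^N$. Every mixed constraint is an inequality with $\partial\varphi_\alpha/\partial u_5=-1$.*

*(b) With zero multipliers, the zero process satisfies (0)–(iii) and (v), and $F_{0uu}=2\,\mathrm{Id}$.*

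*(c) No nonzero $w\in\mathcal Y$ has $\int_T\Phi(|v|)\,dt<\infty$. In particular, (iv) holds when restricted to directions with this integrability.*

*(d) The zero process is not a strong minimum. If $N=2$, it is not a weak minimum either.*

By (a), the control gradients are positively linearly independent at every point. The test in (c) can be made nonvacuous by adding a control $u_6$ that enters only through $L=|u|^2$. Then $J_0''=2\|v\|_2^2$ on an infinite-dimensional set of tested directions, and (d) persists.

Linear independence changes the answer.

**Theorem 2.** *Suppose that $F_{0uu}\ge c\,\mathrm{Id}$ a.e. for some $c>0$. Suppose also that some $M\in L^\infty(T;\mathbf R^{m\times n})$ satisfies*
$$\varphi_{\alpha x}+\varphi_{\alpha u}M=0\tag{1}$$
*for almost every $t$ and every mixed constraint active at $t$, equalities included. If $J_0''(w)>0$ for all nonzero $w\in\mathcal Y$ with $v\in L^\infty$, then (iv) holds.*

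Condition (1) holds with $M=0$ for pure control constraints. It also holds if the matrix $G$ of active gradients $\varphi_{\alpha u}$ satisfies $GG^*\ge c\,\mathrm{Id}$ a.e. In that case, take for $M$ the product of $-G^*(GG^*)^{-1}$ with the matrix of active $\varphi_{\alpha x}$. No normality is assumed.

## 3. A Linear System with Polyhedral Constraints

On $[0,1]$, consider the system with state
$$x=(q_1,\dot q_1,\ddot q_1,q_2,\dot q_2,\ddot q_2,r,h,\dot h,a_1,a_2)\in\mathbf R^{11},$$
control $u\in\mathbf R^4$ and dynamics
$$q_1^{(3)}=u_1,\quad q_2^{(3)}=u_2,\quad\dot r=u_3,\quad\ddot h=u_4,\quad\dot a_1=-q_1-q_2,\quad\dot a_2=-r.\tag{2}$$
Its constraints are
$$\begin{gathered}-1\le u_1\le2,\qquad-1\le u_2\le1,\qquad q_1,q_2,a_1,a_2\ge0,\\ |\dot q_1|+|\dot q_2|\le r,\qquad|\dot q_1|\le h\le r.\end{gathered}\tag{3}$$
Write (2) as $\dot x=\mathsf Ax+\mathsf Bu$, and (3) as fifteen linear inequalities $\mathsf Cx+\mathsf Du\le\mathbf c$. The matrices have entries $0,\pm1$, and $\mathbf c$ has entries $0,1,2$.

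An integrable control is *feasible from* $\xi$ if it and the solution of (2) with $x(0)=\xi$ satisfy (3) almost everywhere. The final state is free.

**Theorem 3.** *There are numbers $s_j>0$ and closed discrete sets $R_j\subset\mathbf R$ $(j\ge0)$, and initial states $\xi(\theta)$ defined for $\theta\notin\bigcup_jR_j$, with the following properties. Let $\mathcal U(\theta)$ be the set of controls feasible from $\xi(\theta)$, and put*
$$\varepsilon_j(\theta)=\operatorname{dist}(\theta,R_j),\qquad\mathcal B_p(\theta)=\sum_{j\ge0}\frac{s_j}{\varepsilon_j(\theta)^{p-1}}.\tag{4}$$

*(a) For $1<p<\infty$, the set $\mathcal U(\theta)$ meets $L^p$ if and only if $\mathcal B_p(\theta)<\infty$.*

*(b) No $\mathcal U(\theta)$ meets $L^\infty$.*

*(c) For almost every $\theta$, the set $\mathcal U(\theta)$ meets $\bigcap_{p<\infty}L^p$.*

*(d) Let $1<p<\infty$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Phi(\tau)/\tau^p\to\infty$. Then, for some $\theta$, the set $\mathcal U(\theta)$ meets $L^p$, while*
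$$\int_0^1\Phi(\beta|u|)\,dt=\infty\qquad\text{for all }u\in\mathcal U(\theta)\text{ and }\beta>0.$$

The states $\xi(\theta)$ are degenerate, in that no trajectory from them satisfies (3) strictly. Such degeneracy is allowed in [1]. We do not claim that the dimensions are minimal.

To pass from (2) and (3) to a cone, consider the homogeneous conditions
$$\dot x=\mathsf Ax+\mathsf Bu,\qquad\mathsf Cx+\mathsf Du\le b\,\mathbf c,\qquad x(0)=b\,\xi(\theta),\qquad b\in\mathbf R.\tag{5}$$

**Lemma 1.** *If $(x,u,b)$ satisfies (5) with $u\in L^1$, then either $(x,u,b)=0$, or $b>0$ and $u/b\in\mathcal U(\theta)$.*

**Proof.** Since $|u_2|\le b$, we have $b\ge0$. If $b>0$, divide by $b$. If $b=0$, then $u_1=u_2=0$, so $q_1=q_2=a_1=0$. Next, $r\ge0$ and $a_2(t)=-\int_0^tr\ge0$ give $r=a_2=0$. Finally, $0\le h\le r$ gives $h=0$. ∎

**Corollary 1.** *(a) The sets of initial states from which (2), (3) has a feasible $L^p$ control are pairwise distinct for $1\le p\le\infty$.*

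*(b) If $\mathcal B_2(\theta)<\infty$, then $\int_0^1(|x|^2+|u|^2)\,dt$ has a unique minimizer over $\mathcal U(\theta)$, and its control is unbounded. For each $\Phi$ as in Theorem 1, $\theta$ can be chosen so that this control has $\int_0^1\Phi(|u|)\,dt=\infty$.*

*(c) If $\mathcal B_2(\theta)<\infty$, the problem of minimizing $(b-1)^2+\int_0^1|u|^2dt$ subject to (5) has value $1$ over bounded controls and value less than $1$ over square integrable controls.*

**Proof.** For (a), given $p<p'$, choose $p<p_1<p_2<p'$ and apply Theorem 3(d) with exponent $p_1$ and $\Phi(\tau)=\tau^{p_2}$.

In (b), a continuous, strictly convex, coercive functional is minimized over a nonempty closed convex subset of $L^2$. The remaining claims follow from Theorem 3(b),(d).

In (c), Lemma 1 and Theorem 3(b) leave zero as the only solution of (5) with bounded control. If $u\in\mathcal U(\theta)\cap L^2$, the control $bu$ has cost $(b-1)^2+b^2\|u\|_2^2$, which is less than $1$ for small $b>0$. ∎

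The next problem will prove Theorem 1.

**Example 1.** Choose $\theta$ by Theorem 3(d) with $p=2$. Fix $\hat u\in\mathcal U(\theta)\cap L^2$ and put $\Gamma=\|\hat u\|_2^2+1$. With state $(x,x_{12})\in\mathbf R^{11}\times\mathbf R$ and control $(u,u_5)\in\mathbf R^4\times\mathbf R$, minimize
$$-\Gamma b^2+\int_0^1(|u|^2+u_5^2)\,dt$$
subject to
$$\begin{cases}\dot x=\mathsf Ax+\mathsf Bu,\quad\dot x_{12}=0,\\ x(0)=b\,\xi(\theta),\quad x(1)=0,\quad x_{12}(0)=x_{12}(1)=b,\\ \mathsf Cx+\mathsf Du-x_{12}\mathbf c-u_5\mathbf 1\le0,\quad-u_5\le0,\\ -b^N+\int_0^1u_5\,dt\le0.\end{cases}$$
Here $\mathbf 1$ is the vector of ones. It does not matter whether the mixed constraints are imposed everywhere or almost everywhere, since $u_5$ can be raised on a null set.

## 4. Auxiliary Results

Put $\nu_1=3$ and $\nu_2=2$. The first lemma describes the two chattering arcs in the reversed time $s=1-t$.

**Lemma 2.** *There are $\kappa_1,\kappa_2\in(0,1)$ with $\log\kappa_1/\log\kappa_2$ irrational, and functions $X_i:[0,\infty)\to[0,\infty)$ with Lipschitz second derivative, such that the following hold for $i=1,2$.*

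*(a) $X_i(\kappa_is)=\kappa_i^3X_i(s)$, $X_i(0)=X_i'(0)=X_i''(0)=0$, and $1-\nu_i\le X_i'''\le1$ a.e.*

*(b) $X_i'$ has exactly two zeros in $(\kappa_i,1]$. One of them is $1$, and both are simple.*

*(c) Let $\ell>0$ and let $Y\in W^{3,\infty}(0,\ell)$ satisfy $Y\ge0$ and $1-\nu_i\le Y'''\le1$. If $Y,Y',Y''$ agree with $X_i,X_i',X_i''$ at $\ell$, then $\int_0^\ell Y\ge\int_0^\ell X_i$, with equality only if $Y=X_i$.*

By scaling, (c) also holds with $X_2$ replaced by $X_2^\theta(s):=e^{3\theta}X_2(e^{-\theta}s)$.

Let $Z_i=\{\log s:s>0,\ X_i'(s)=0\}$. This set has period $|\log\kappa_i|$ and two points per period. Let $1=s_0>s_1>\cdots$ be the zeros of $X_1'$ in $(0,1]$, so that $s_{j+2}=\kappa_1s_j$. Define
$$R_j=\log s_j-Z_2 .$$
These are the objects in (4). We set $\mathcal B_p=\infty$ on $\bigcup_jR_j$.

For each $J$, the set $\bigcup_{j\ge J}R_j$ contains all numbers $i\log\kappa_1+k\log\kappa_2$ with integers $i\ge J$ and $k$. It is therefore dense, and
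$$\liminf_{j\to\infty}\varepsilon_j(\theta)=0\qquad\text{for every }\theta.\tag{6}$$

**Lemma 3.** *(a) For almost every $\theta$, we have $\mathcal B_p(\theta)<\infty$ for all $p\in(1,\infty)$.*

*(b) Given $p\in(1,\infty)$ and positive numbers $\delta_1,\delta_2,\dots$, there are $\theta$ and indices $j_1,j_2,\dots$ such that*
$$\mathcal B_p(\theta)<\infty,\qquad\varepsilon_{j_i}(\theta)<\delta_i,\qquad s_{j_i}\varepsilon_{j_i}(\theta)^{1-p}\ge2^{-(i+1)(p-1)}.$$

## 5. Proof of Theorems 1–3

We begin with Theorem 3, whose proof is split into an upper and a lower estimate. Fix $\theta\notin\bigcup_jR_j$, write $\varepsilon_j=\varepsilon_j(\theta)$, and put
$$g_1=X_1',\qquad g_2=(X_2^\theta)',\qquad g=(g_1,g_2).$$
Then $|g_i''|\le2$, $|g_i'(s)|\le2s$ and $|g_i(s)|\le s^2$.

Let $d_1(s)$ and $d_2(s)$ be the distances from $\log s$ to $Z_1$ and to $\theta+Z_2$. They are bounded, and $d_2(s_j)=\varepsilon_j>0$. The functions $\sigma\mapsto e^{-2\sigma}g_i(e^\sigma)$ are periodic and $C^1$, with simple zeros. Hence, for some $C_1>0$,
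$$C_1^{-1}s^2d_i(s)\le|g_i(s)|\le C_1s^2d_i(s).\tag{7}$$
In particular, $g\ne0$ on $(0,1]$.

With $s=1-t$, define
$$\begin{gathered}\bar q_1=X_1(s),\qquad\bar q_2=X_2^\theta(s),\qquad\bar r=|g_1(s)|+|g_2(s)|,\qquad\bar h=|g(s)|,\\ \bar a_1(t)=\int_t^1(\bar q_1+\bar q_2),\qquad\bar a_2(t)=\int_t^1\bar r .\end{gathered}$$
Let $\xi(\theta)$ be the resulting state at $t=0$, and let $\bar u$ be the control determined by (2).

**Lemma 4.** *If $1<p<\infty$ and $\mathcal B_p(\theta)<\infty$, then $\bar u\in\mathcal U(\theta)\cap L^p$.*

**Proof.** The constraints (3) hold by construction, and $\bar u_1,\bar u_2,\bar u_3$ are bounded. The function $Y=|g|$ has a locally Lipschitz derivative on $(0,1]$, and $|Y'|\le|g'|\to0$ as $s\to0$. It thus suffices to prove that $Y''\in L^p$.

By (7),
$$|Y''|\le|g''|+\frac{|g'|^2}{|g|}\le\frac C{d_1+d_2}.$$
For $s\in(0,1]$, put $\sigma=\log s$. A point of $Z_1$ nearest to $\sigma$ has the form $\log s_j$, because $0\in Z_1$. For this $j$ we have $s\le Cs_j$, $d_1=|\sigma-\log s_j|$ and $d_1+d_2\ge\varepsilon_j$. Hence $2(d_1+d_2)\ge|\sigma-\log s_j|+\varepsilon_j$, and
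$$\int_0^1|Y''|^pds\le C\sum_js_j\int_{\mathbf R}\frac{d\sigma}{(|\sigma-\log s_j|+\varepsilon_j)^p}=\frac{2C}{p-1}\,\mathcal B_p(\theta).\qquad∎$$

**Lemma 5.** *Every trajectory generated by a control $u\in\mathcal U(\theta)$ has $x(1)=0$. Moreover, there are $c_0,C_0,\varepsilon_*>0$, independent of $u$, with the following property. For the indices $j\ge1$ with $\varepsilon_j<\varepsilon_*$, the intervals $T_j$ with center $1-s_j$ and radius $C_0s_j\varepsilon_j$ are disjoint subsets of $(0,1)$, and*
$$\int_{T_j}|u_4|\,dt\ge c_0s_j.\tag{8}$$

**Proof.** From $a_1(1)\ge0$ we obtain $\int_0^1(q_1+q_2)\le\int_0^1(\bar q_1+\bar q_2)$. Lemma 2(c), applied to $q_i(1-s)$, gives the opposite inequality for each summand. Its equality case then gives $q_i=\bar q_i$.

It follows that $r\ge\bar r$, while $a_2(1)\ge0$ gives $\int_0^1r\le\int_0^1\bar r$. So $r=\bar r$, and $Y(s):=h(1-s)$ satisfies
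$$|g_1|\le Y\le|g_1|+|g_2|\le2s^2.\tag{9}$$
Thus $Y(0)=Y'(0)=0$, and $x(1)=0$.

The ratio $|g_1'(s_j)|/s_j$ takes at most two values, both positive. Let $2c_0$ be the smaller one. Since $|g_1''|\le2$,
$$|g_1(s_j\pm\tau)|\ge2c_0s_j\tau-\tau^2\ge c_0s_j\tau\qquad(0\le\tau\le c_0s_j).$$
Put $C_0=2C_1/c_0$ and $\tau=C_0s_j\varepsilon_j$. The ratios $s_{j+1}/s_j$ take at most two values, both in $(0,1)$. For small $\varepsilon_*$, the intervals $T_j$ are therefore disjoint and contained in $(0,1)$, and $\tau\le c_0s_j$.

By (7) and (9), $2Y(s_j)\le2C_1s_j^2\varepsilon_j=c_0s_j\tau$. Consequently,
$$c_0s_j\tau\le Y(s_j+\tau)+Y(s_j-\tau)-2Y(s_j)=\int_{-\tau}^{\tau}(\tau-|\sigma|)\,Y''(s_j+\sigma)\,d\sigma\le\tau\int_{T_j}|u_4|\,dt.\qquad∎$$

**Proof of Theorem 3.** Let $u\in\mathcal U(\theta)$. For the indices in Lemma 5, Hölder's inequality and (8) give
$$\int_{T_j}|u|^p\,dt\ge c_0^p(2C_0)^{1-p}s_j\varepsilon_j^{1-p}.$$
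The other terms of $\mathcal B_p(\theta)$ have a finite sum. Together with Lemma 4, this proves (a). Since $\bar u$ does not depend on $p$, Lemmas 3(a) and 4 prove (c).

Put $c_1=c_0/(4C_0)$. The part of $T_j$ where $|u|<c_1/\varepsilon_j$ contributes at most $c_0s_j/2$ to (8). Hence
$$\int_{\{|u|\ge c_1/\varepsilon_j\}}|u|\,dt\ge\frac{c_0s_j}2\qquad(j\ge1,\ \varepsilon_j<\varepsilon_*).\tag{10}$$
In view of (6), this proves (b).

For (d), let $\Omega(\tau)=\inf_{\tau'\ge\tau}\Phi(\tau')/\tau'^{\,p}$. This function is nondecreasing and tends to infinity. Choose $\delta_i\to0$ so that
$$\Omega(\delta_i^{-1/2})\,2^{-(i+1)(p-1)}\to\infty,$$
and take $\theta$ from Lemma 3(b). By (a), $\mathcal U(\theta)$ meets $L^p$.

Let $u\in\mathcal U(\theta)$ and $\beta>0$. For large $i$, (10) applies to $j=j_i$, and $\beta c_1/\varepsilon_{j_i}\ge\delta_i^{-1/2}$. Therefore
$$\int_0^1\Phi(\beta|u|)\,dt\ge\Omega(\delta_i^{-1/2})\,\beta^p\Big(\frac{c_1}{\varepsilon_{j_i}}\Big)^{p-1}\frac{c_0s_{j_i}}2.$$
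The right side tends to infinity, which proves (d). ∎

**Proof of Theorem 1.** We use Example 1, for which (a) is evident.

All constraints are active along the zero process. With zero multipliers,
$$F_0=E_0=|u|^2+u_5^2,\qquad E_1=0,\qquad l_0=-\Gamma b^2,$$
so (0)–(iii) hold. For an admissible process, $x(1)=0$ and Gronwall's inequality give $\|x\|_C+\|\dot x\|_2\le C\|u\|_2$. Since $\dot x_{12}=0$ and $V(\pi)\le|\pi|^2/2$, condition (v) follows. This proves (b).

A critical direction has $v_5\ge0$ and $\int_0^1v_5\le0$, so $v_5=0$. It also has $y_{12}\equiv\beta$. Its remaining components thus satisfy (5) with $b=\beta$. Lemma 1 and the choice of $\theta$ prove (c).

For (d), let $\hat x$ be the trajectory of $\hat u$. By Lemma 5, $\hat x(1)=0$. For $k\in\mathbf N$, let $u^k$ have the same first three components as $\hat u$, and put
$$u_4^k=\hat u_4\,\chi_{\{|\hat u_4|\le k\}}+\ell_k .$$
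Here $\ell_k$ is the affine function that makes $u_4^k-\hat u_4$ orthogonal to $1$ and $t$. We have
$$\|\ell_k\|_\infty\le C\int_{\{|\hat u_4|>k\}}|\hat u_4|\le\frac Ck\int_{\{|\hat u_4|>k\}}\hat u_4^2=o(1/k).$$
Hence $u^k\to\hat u$ in $L^2$, $\|u^k\|_\infty=O(k)$, and $\eta_k:=\|u^k-\hat u\|_1=o(1/k)$. Also $\eta_k>0$, because $\hat u$ is unbounded.

The trajectory $x^k$ of $u^k$ from $\xi(\theta)$ differs from $\hat x$ only in $h$ and $\dot h$, and by at most $\eta_k$ in each. The orthogonality conditions give $x^k(1)=0$. Moreover,
$$\mathsf Cx^k+\mathsf Du^k\le\mathbf c+\eta_k\mathbf 1 .$$

Put $b_k=\eta_k^{1/(N-1)}$. The state $b_k(x^k,1)$, the bounded control $b_k(u^k,\eta_k)$ and the parameter $b_k$ form an admissible process, because $b_k\eta_k=b_k^N$. Its cost is
$$b_k^2\big(\|u^k\|_2^2+\eta_k^2-\Gamma\big)=b_k^2(-1+o(1)),$$
which is negative for large $k$. The states and parameters tend to zero uniformly. If $N=2$, so do the controls, since $k\eta_k\to0$. ∎

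**Proof of Theorem 2.** Put $\mathcal N(w)=|\beta|^2+\|y\|_2^2$. The strengthened Legendre condition gives
$$J_0''(w)\ge\tfrac c2\|v\|_2^2-C\mathcal N(w).\tag{11}$$
Suppose that (iv) fails. By (11), the offending direction has $\mathcal N>0$. So the infimum of $J_0''$ on $\mathcal Y\cap\{\mathcal N=1\}$ is a finite number $-\sigma\le0$.

By (11), a minimizing sequence has a subsequence along which $v$ converges weakly in $L^2$, $\beta$ converges, and $y$ converges uniformly. The cone $\mathcal Y$ is closed and convex, and $J_0''$ is lower semicontinuous for this convergence. Hence the infimum is attained at some $w=(y,v,\beta)$. The quadratic form $Q=J_0''+\sigma\mathcal N$ is nonnegative on $\mathcal Y$ and vanishes at $w$. We show that $v$ is bounded, which contradicts the hypothesis.

Put $\tilde v=v-My$. For a scalar function $\phi\in L^\infty(T)$, define $w_\phi=(y_\phi,v_\phi,0)$ by
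$$v_\phi=My_\phi+\phi\tilde v,\qquad\dot y_\phi=f_xy_\phi+f_uv_\phi,\qquad y_\phi(t_0)=0.$$
Let $\Lambda\phi=(y_\phi(t_1),I_1'(w_\phi),\dots,I_K'(w_\phi))\in\mathbf R^{n+K}$. By Gronwall's inequality,
$$\|y_\phi\|_C+\|v_\phi\|_1+|\Lambda\phi|\le C\|\phi\tilde v\|_1.\tag{12}$$

By (1), each active linearized mixed constraint takes the value $(1+\tau\phi)\varphi_{\alpha u}\tilde v$ at $w+\tau w_\phi$. If $\Lambda\phi=0$, it follows that $w+\tau w_\phi\in\mathcal Y$ for all small $|\tau|$. Then $Q(w,w_\phi)=0$, where $Q(\cdot,\cdot)$ is the associated bilinear form.

The functional $\phi\mapsto Q(w,w_\phi)$ thus factors through the finite-rank map $\Lambda$. By (12), $|Q(w,w_\phi)|\le C\|\phi\tilde v\|_1$ for every $\phi$.

On the other hand, expanding $Q$ and using (12), $y\in L^\infty$ and $v\in L^1$, we obtain
$$\Big|Q(w,w_\phi)-\int_T\phi\,\langle\tilde v,F_{0uu}\tilde v\rangle\,dt\Big|\le C\|\phi\tilde v\|_1 .$$
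With $\phi=\chi_E$, these estimates give $c\int_E|\tilde v|^2\le C'\int_E|\tilde v|$ for every measurable $E$, where $C'$ does not depend on $E$. Hence $|\tilde v|\le C'/c$ a.e., and $v=\tilde v+My$ is bounded. ∎

## 6. Proof of Lemmas 2 and 3

**Proof of Lemma 2.** Take $\kappa_1,\kappa_2$ from Lemma A1 and drop the index $i$. Then $\zeta=\kappa+\kappa^{-1}$ satisfies
$$\nu^2(\zeta^2-4\zeta-8)(\zeta+4)^2=(\zeta-2)(\zeta+2)^3.\tag{13}$$
Put $S=(1+\kappa^2)/(1+\kappa)$ and $P(s)=s^2-Ss+\kappa$. Since $S^2=\kappa\zeta^2/(\zeta+2)$, the discriminant of $P$ is
$$S^2-4\kappa=\frac{\kappa(\zeta^2-4\zeta-8)}{\zeta+2},$$
which is positive by (13). The roots $\sigma_-<\sigma_+$ have sum $S\in(0,1)$ and product $\kappa$. Hence $\kappa<\sigma_-<\sigma_+<1$.

Define
$$G=\bigcup_{j\in\mathbf Z}\kappa^j(\sigma_-,\sigma_+),\qquad X(s)=\frac12\int_0^s(s-\tau)^2\big(1-\nu\chi_G(\tau)\big)\,d\tau .$$
Then (a) holds.

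For $k=1,2,3$, let
$$m_k=k\int_0^1\tau^{k-1}\chi_G\,d\tau=\frac{\sigma_+^k-\sigma_-^k}{1-\kappa^k}.$$
Direct calculation gives
$$m_1^2=\frac{\zeta^2-4\zeta-8}{\zeta^2-4},\qquad\frac{m_2}{m_1}=\frac S{1+\kappa}=\frac\zeta{\zeta+2},\qquad\frac{m_3}{m_1}=\frac{S^2-\kappa}{1+\kappa+\kappa^2}=\frac{\zeta-2}{\zeta+2}.$$
By (13), $\nu(m_1,m_2,m_3)=(\zeta+2,\ \zeta,\ \zeta-2)/(\zeta+4)$. Therefore
$$\begin{aligned}6X(1)&=1-\nu(3m_1-3m_2+m_3)=0,\\ 2X'(1)&=1-\nu(2m_1-m_2)=0,\\ X''(1)&=1-\nu m_1=2/(\zeta+4)>0.\end{aligned}$$
By (a), we also have $X(\kappa)=X'(\kappa)=0<X''(\kappa)$.

On $[\kappa,1]$, the function $X''$ strictly increases, then strictly decreases, and then strictly increases. It is positive at both ends and has integral zero. So it has exactly two zeros, with signs $+,-,+$ on the resulting intervals.

It follows that $X'$ has exactly one zero in $(\kappa,1)$, and that $X''<0$ there. Moreover, $X'$ is positive before this zero and negative after it. Hence $X>0$ on $(\kappa,1)$. This proves (b), and by (a) it shows that $X\ge0$.

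For (c), define
$$\psi(s)=P(s)\Big(s-\frac\kappa{1+\kappa}\Big)\qquad(\kappa\le s\le1).$$
Using $P(1)=2\kappa/(1+\kappa)$ and $P(\kappa)=\kappa P(1)$, we find
$$\psi(1)=\frac{2\kappa}{(1+\kappa)^2},\qquad\psi(\kappa)=\kappa^3\psi(1),\qquad\psi'(1)=\frac{2+2\kappa-S}{1+\kappa},\qquad\psi'(\kappa)=\kappa^2\psi'(1).$$
The rule $\psi(\kappa s)=\kappa^3\psi(s)$ therefore extends $\psi$ to a $C^1$ function on $(0,\infty)$. It is negative on $G$ and positive outside the closure of $G$. Also, $\psi,\psi',\psi''$ tend to zero at $0$.

On $(\kappa,1)$ we have $\psi''(s)=6s-2S'$, where $S'=S+\kappa/(1+\kappa)$. The jump of $\psi''$ at $\kappa$ is
$$(6\kappa-2S')-\kappa(6-2S')=-2(1-\kappa)S'<0.$$
By scaling, for some $c>0$,
$$d\psi''=6\,ds-c\sum_{j\in\mathbf Z}\kappa^j\delta_{\kappa^j},$$
where $\delta_{\kappa^j}$ is a Dirac mass.

Put $W=Y-X$ and integrate by parts three times on $(0,\ell)$. All boundary terms vanish, so $\int W\,d\psi''=-\int W'''\psi\,ds$. Where $\psi>0$, the function $X'''$ equals the upper bound for $Y'''$, and where $\psi<0$ it equals the lower bound. Thus $-W'''\psi=|W'''||\psi|$. Since $X(\kappa^j)=0$,
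$$6\int_0^\ell W\,ds=c\sum_{\kappa^j<\ell}\kappa^jY(\kappa^j)+\int_0^\ell|W'''||\psi|\,ds\ge0.$$
Equality forces $W'''=0$ a.e., and the conditions at $\ell$ then give $W=0$. ∎

**Proof of Lemma 3.** Part (a) is the classical Borel–Cantelli argument. In each interval of length $|\log\kappa_2|$, the set where $\varepsilon_j<j^{-2}$ has measure at most $4j^{-2}$. So almost every $\theta$ lies in no $R_j$ and has $\varepsilon_j(\theta)\ge j^{-2}$ for all large $j$. Since $s_j$ decays geometrically, (a) follows.

For (b), put $\gamma=p-1$ and $\omega_k=s_k^{1/\gamma}$, so that $\mathcal B_p=\sum_k(\omega_k/\varepsilon_k)^\gamma$. The $\omega_k$ decrease, and for each $a>0$ there is $A_a$ such that
$$\sum_{k\ge j}\omega_k^a\le A_a\,\omega_j^a\qquad\text{for all }j.\tag{14}$$

*Claim.* There is a constant $C$ with the following property. If $\mathcal B_p(\theta)<\infty$ and $\eta,\delta>0$, then some $\theta'$ and $j$ satisfy
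$$|\theta'-\theta|<\delta,\qquad\varepsilon_j(\theta')<\delta,\qquad\frac{\omega_j}{\varepsilon_j(\theta')}\ge\eta,\qquad\mathcal B_p(\theta')\le\mathcal B_p(\theta)+C\eta^\gamma .$$

To prove the claim, let $\varrho\in(0,\delta)$ be small. Asymptotic statements refer to $\varrho\to0$, with $\theta$ and $\eta$ fixed. We look for $\theta'$ within distance $\varrho$ of $\theta$. Call an index $k$ *near* if $\varepsilon_k(\theta)<2\varrho$.

For an index that is not near,
$$\varepsilon_k(\theta')\ge\max\{\varepsilon_k(\theta)-\varrho,\ \varepsilon_k(\theta)/2\}.$$
By dominated convergence, these indices contribute at most $\mathcal B_p(\theta)+o(1)$ to $\mathcal B_p(\theta')$, uniformly in $\theta'$.

For a near index $k$, let $\phi_k$ be the point of $R_k$ nearest to $\theta$. The sets $R_k$ are translates of one periodic discrete set. Hence $\varepsilon_k(\theta')=|\theta'-\phi_k|$ for every near $k$, once $\varrho$ is small.

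Near indices exist by (6). The least one, $k_0$, tends to infinity, so
$$\omega_{k_0}/\varrho\le2\omega_{k_0}/\varepsilon_{k_0}(\theta)\to0.$$
For $k\ge k_0$, put
$$\tau_k=(\omega_k\varrho)^{1/2},\qquad\varrho_k=\frac\varrho4+\sum_{i\ge k}\tau_i .$$
By (14), $\varrho_k\le\varrho/2$ for small $\varrho$.

Let $j$ be the least near index with $\varepsilon_j(\theta)<\varrho_j$. It exists by (6). Every near index $k<j$ satisfies $|\phi_k-\theta|\ge\varrho_k\ge\varrho_j+\tau_k$, and hence $|\phi_k-\phi_j|\ge\tau_k$.

Put $\ell=\omega_j/\eta$. Then $\ell/\tau_j=\eta^{-1}(\omega_j/\varrho)^{1/2}\to0$. For small $\varrho$, every $\theta'\in[\phi_j+\ell/2,\phi_j+\ell]$ therefore satisfies
$$|\theta'-\theta|\le\varrho,\qquad\varepsilon_j(\theta')\le\ell<\delta,\qquad\eta\le\omega_j/\varepsilon_j(\theta')\le2\eta .$$
It also satisfies $\varepsilon_k(\theta')\ge\tau_k/2$ for each near $k<j$. By (14), those indices contribute at most
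$$\sum_{k\ge k_0}2^\gamma(\omega_k/\varrho)^{\gamma/2}=o(1).$$

It remains to control the near indices $k>j$. Put $c=1/(5A_{1/2})$, and remove the interval of radius $c\ell(\omega_k/\omega_j)^{1/2}$ about each such $\phi_k$. The total length removed is at most $2\ell/5$. So some $\theta'\in[\phi_j+\ell/2,\phi_j+\ell]$ remains. For this $\theta'$, the near indices $k>j$ contribute at most
$$\sum_{k>j}\Big(\frac\eta c\Big)^\gamma\Big(\frac{\omega_k}{\omega_j}\Big)^{\gamma/2}\le A_{\gamma/2}\,c^{-\gamma}\eta^\gamma .$$
Taking $\varrho$ so small that the two $o(1)$ terms total at most $\eta^\gamma$ proves the claim.

Now choose $\theta_0$ with $\mathcal B_p(\theta_0)<\infty$ and a compact interval $U_0$ containing it in its interior. Given $\theta_{i-1}$ in the interior of $U_{i-1}$, apply the claim with $\eta=2^{-i}$ and a sufficiently small $\delta\le\delta_i$. This gives an index $j_i$ and a point $\theta_i$ in the interior of $U_{i-1}$. By continuity, there is a compact interval $U_i\subset U_{i-1}$ of length at most $2^{-i}$, with $\theta_i$ in its interior, on which
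$$\varepsilon_{j_i}<\delta_i,\qquad\omega_{j_i}/\varepsilon_{j_i}\ge2^{-i-1}.$$
The common point $\theta$ of the $U_i$ satisfies all these inequalities, and $\theta_i\to\theta$. By Fatou's lemma,
$$\mathcal B_p(\theta)\le\liminf_i\mathcal B_p(\theta_i)\le\mathcal B_p(\theta_0)+C\sum_{i\ge1}2^{-i\gamma}<\infty.\qquad∎$$

## Appendix A

**Lemma A1.** *There are $\kappa_1,\kappa_2\in(0,1)$ such that $\zeta_i=\kappa_i+\kappa_i^{-1}$ satisfies (13) with $\nu=\nu_i$, and $\log\kappa_1/\log\kappa_2$ is irrational.*

**Proof.** For $\nu=3$ and $\nu=2$, Equation (13) becomes, respectively,
$$\begin{aligned}P_1(\zeta)&:=\zeta^4+4\zeta^3-27\zeta^2-142\zeta-142=0,\\ P_2(\zeta)&:=3\zeta^4+12\zeta^3-96\zeta^2-496\zeta-496=0.\end{aligned}$$
We have $P_1(5)=-402$, $P_1(6)=194$, $P_2(6)=-448$ and $P_2(7)=2647$. So there are roots $\zeta_1\in(5,6)$ and $\zeta_2\in(6,7)$. Let $\kappa_i$ be the smaller root of $s^2-\zeta_is+1$.

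Since $P_1$ is monic, $\zeta_1$ is an algebraic integer, and hence so are $\kappa_1$ and $\kappa_1^{-1}$. Suppose that $\kappa_2^j=\kappa_1^k$ for positive integers $j,k$. Then $\kappa_2$ and $\kappa_2^{-1}$ are algebraic integers, and so is $\zeta_2$. The monic minimal polynomial of $\zeta_2$ then divides $P_2$ in $\mathbf Z[\zeta]$.

Modulo $3$, we have $P_2\equiv-(\zeta+1)$. The minimal polynomial must therefore have degree one. This makes $\zeta_2$ an integer, contrary to $6<\zeta_2<7$. ∎
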